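# A short proof that the Diederich–Opper learning rule converges for linearly dependent patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berryman, Inchiosa, Jaffe and Janowsky proved that the Diederich–Opper learning rule, started from zero couplings and cycled through any finite list of ±1 patterns, converges to the orthogonal projection onto their span. We derive this from Pythagoras' theorem, one pattern at a time. The updates tend to zero, and each pattern was stored exactly less than one cycle ago, so its error tends to zero too. No compactness argument, spectral theory or convergence theorem for linear systems is used. A geometric rate and the convergence of the embedding strengths follow in a few more lines.

The pseudoinverse rule of Personnaz *et al* [9] stores correlated patterns in a neural network by taking as coupling matrix the orthogonal projection onto their span. Diederich and Opper [2] found a local iteration which computes this matrix for linearly independent patterns, and Berryman *et al* [1] removed the hypothesis of independence. The proof in [1] rewrites learning as Gauss–Seidel iteration for a singular system and constructs a solution of that system. It then invokes a theorem of Keller [7], and finally checks that all solutions give the same couplings.

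Shorter proofs are available because each row of the coupling matrix undergoes Kaczmarz's projection method [6]. This connection is well known for learning rules of this type (see, for example, [3]). We know of three short arguments for the convergence of that method.

- The first goes back to Kaczmarz. It shows that the steps tend to zero, extracts a convergent subsequence, identifies its limit, and uses monotonicity to recover the whole sequence.
- The second, found in Tanabe [10], forms the product $T$ of the projections in one cycle and restricts it to the invariant span of the patterns. It determines when $|Tv|=|v|$ and concludes by compactness that the restriction has norm less than one.
- The third is the proof of Halperin's theorem [5] from Kakutani's lemma, given by Netyanun and Solmon [8] (see also [4]). It shows that the steps tend to zero, so that $T^l\to0$ on the range of $I-T$. It then identifies this range by finding the fixed vectors of the adjoint of $T$.

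How much of this does the learning problem require? All three arguments begin with Pythagoras' theorem and then need a second stage involving all the patterns together. We will show that this stage can be replaced by one line, equation (6) below, which concerns a single pattern. The ingredients are classical. Identity (5) is the usual starting point, and the first argument also uses the fact that an iterate lies close to every recently visited hyperplane. The residual in (6) is what Evron *et al* [3] call forgetting, and they bound it quantitatively. Our contribution is the shorter route: a sequence of matrices converges once it converges on a spanning set, and the patterns together with their orthogonal complement form such a set.

The network has $N$ spins $S_i=\pm1$ and energy $-\frac12\sum_{ij}J_{ij}S_iS_j$. It is trained on patterns $\xi^1,\ldots,\xi^p\in\{+1,-1\}^N$, which may be linearly dependent or repeated. Let $V$ be their span and $P$ the orthogonal projection onto $V$. Presenting pattern $\mu$ changes the couplings, including the diagonal ones, by

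$$\delta J_{ij}=N^{-1}\Big[1-\sum_kJ_{ik}\xi_i^\mu\xi_k^\mu\Big]\xi_i^\mu\xi_j^\mu. \tag{1}$$

The patterns are presented cyclically: at step $t=lp+\mu$, where $l=0,1,2,\ldots$ and $1\le\mu\le p$, the network sees the column vector $\eta_t=\xi^\mu$. Write $J_t$ for the coupling matrix after step $t$, with $J_0=0$. Since $(\xi_i^\mu)^2=1$, rule (1) reads

$$D_t\equiv J_t-J_{t-1}=N^{-1}(\eta_t-J_{t-1}\eta_t)\,\eta_t^{\mathsf T}. \tag{2}$$

The result of [1] also covers the embedding strengths. For a fixed neuron $i$, these are the running sums of the bracket in (1):

$$x^\mu(l+1)-x^\mu(l)=1-\xi_i^\mu\,(J_{lp+\mu-1}\xi^\mu)_i,\qquad x^\mu(0)=0. \tag{3}$$

Put $\sigma_j^\mu=\xi_i^\mu\xi_j^\mu$ and $B^{\mu\nu}=N^{-1}\sum_j\sigma_j^\mu\sigma_j^\nu$. Adding up (1) over $l$ cycles gives

$$(J_{lp})_{ij}=N^{-1}\sum_\nu x^\nu(l)\,\sigma_j^\nu. \tag{4}$$

*Theorem* (Berryman *et al* [1]). For any patterns $\xi^1,\ldots,\xi^p\in\{+1,-1\}^N$, presented cyclically from $J_0=0$, the following hold.

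(*a*) The couplings $J_t$ converge to $P$.

(*b*) For each neuron, $x(l)$ converges to a solution of $Bx=\mathbf 1$, where $\mathbf 1=(1,\ldots,1)^{\mathsf T}$.

(*c*) The limit $P$ is the pseudoinverse coupling matrix of every maximal linearly independent subset of the patterns.

*Proof of* (*a*). Write $\|A\|^2=\sum_{ij}A_{ij}^2$. Since $\eta_t^{\mathsf T}\eta_t=N$, equation (2) gives $J_t\eta_t=\eta_t$: a pattern is stored exactly just after it is presented. Thus the rows of $I-J_t$ are orthogonal to $\eta_t$, while the rows of $D_t$ are multiples of $\eta_t^{\mathsf T}$. By Pythagoras' theorem,

$$\|I-J_{t-1}\|^2=\|I-J_t\|^2+\|D_t\|^2. \tag{5}$$

Hence $\sum_t\|D_t\|^2\le\|I\|^2$, and so $D_t\to0$.

Fix a pattern $\xi$. For $t\ge p$, let $s\le t$ be the step at which it was last presented. Then $J_s\xi=\xi$, so

$$J_t\xi-\xi=(D_{s+1}+\cdots+D_t)\,\xi\longrightarrow0, \tag{6}$$

because $s>t-p$. By linearity, $J_tv\to v$ for every $v\in V$. For $v\perp V$, every $D_tv$ vanishes, so $J_tv=0$. Therefore $J_t\to P$. ∎

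This settles the convergence of the learning rule. The other two statements are consequences.

*Proof of* (*b*). Let $E_t=P-J_t$ and $Q_t=I-N^{-1}\eta_t\eta_t^{\mathsf T}$. As $P\eta_t=\eta_t$, equation (2) says that $E_t=E_{t-1}Q_t$, so $E_t=PQ_1\cdots Q_t$. By (*a*), there is a positive multiple $m$ of $p$ with $\|E_m\|\le\frac12$. Since $E_m$ vanishes on $V^\perp$, we have $E_m=E_mP$, and periodicity gives

$$E_{m+t}=E_mPQ_1\cdots Q_t=E_mE_t. \tag{7}$$

Thus $\|E_{m+t}\|\le\frac12\|E_t\|$, and $E_t\to0$ geometrically. The increment in (3) equals $\xi_i^\mu(E_{lp+\mu-1}\xi^\mu)_i$, so it is summable over $l$, and $x(l)$ converges. By (4) and (*a*),

$$(Bx(l))^\mu=\xi_i^\mu\,(J_{lp}\xi^\mu)_i\longrightarrow(\xi_i^\mu)^2=1, \tag{8}$$

so the limit solves $Bx=\mathbf 1$. ∎

*Proof of* (*c*). Let $\{\xi^\mu:\mu\in M\}$ be a maximal linearly independent subset. It is a basis of $V$, so its Gram matrix $C^{\mu\nu}=N^{-1}(\xi^\mu)^{\mathsf T}\xi^\nu$, with $\mu,\nu\in M$, is invertible. The pseudoinverse rule assigns to this subset the matrix

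$$N^{-1}\sum_{\mu,\nu\in M}(C^{-1})^{\mu\nu}\,\xi^\mu(\xi^\nu)^{\mathsf T}. \tag{9}$$

This matrix vanishes on $V^\perp$, and for $\alpha\in M$ it sends $\xi^\alpha$ to $\sum_{\mu\in M}(C^{-1}C)^{\mu\alpha}\xi^\mu=\xi^\alpha$. It therefore equals $P$. ∎

Keller's theorem, as applied in [1], also permits non-zero initial embedding strengths, and so does the present proof. Through (4), such strengths define an initial coupling matrix $K$ with rows in $V$, so that $K=KP$. The error after $t$ steps is then $(P-K)Q_1\cdots Q_t=(P-K)E_t$. This tends to zero geometrically, and (*a*) and (*b*) follow as before.

The proof of (*a*) explains why linear dependence does no harm: it never compares one pattern with another. Nor does it use periodicity, beyond a bound on the waiting time in (6). Equations (5) and (6) show that, in any sequence of ±1 training patterns, *a pattern which keeps recurring with bounded gaps is stored exactly in the limit, whatever is presented in between*. In particular, (*a*) remains true if the training list is reshuffled before every cycle.
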